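# LIMITS OF GENERAL INTERIOR-POINT MAPS AND WEIGHTED PATHS FOR NONMONOTONE SEMIDEFINITE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Monteiro and Zanjácomo (2000) gave conditions on a map $\Phi$ under which the equation $\Phi(X,Y)=A$ defines weighted central paths for monotone semidefinite complementarity problems. For vector problems, all positive weights remain available when monotonicity is relaxed to the $P_*(\kappa)$ property. We show that for matrices of order $n\ge2$ this fails for every map in their framework, with the $P_*(\kappa)$ property expressed through eigenvalues. Suppose that such a map has unique weighted centers for all affine $P_*(\kappa)$ problems, and that $\kappa$ exceeds an absolute constant. Then all its weighted centers satisfy $\lambda_{\max}(XY)/\lambda_{\min}(XY)\le 1+O(\kappa^{-1/2})$, uniformly in $n$ and in the map. This order is attained: for three standard maps, their main theorem extends to nonlinear $P_*(\kappa)$ problems on weight cones of this width. An example with $n=2$ and $\kappa<3/4$ shows that some restriction on $\kappa$ is needed for any bound on the eigenvalue ratio.

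## 1. Introduction

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, and $\mathcal S^n_+$ and $\mathcal S^n_{++}$ for the positive semidefinite and positive definite ones. For a continuous map $F:\mathcal S^n_+\times\mathcal S^n_+\times\mathbb R^m\to\mathcal S^n\times\mathbb R^m$, consider the complementarity problem

$$F(X,Y,z)=0,\qquad XY=0,\qquad X,Y\in\mathcal S^n_+. \tag{1}$$

Monteiro and Zanjácomo (2000), building on Monteiro and Pang (1998), study (1) through the map

$$H(X,Y,z)=\big(\Phi(X,Y),\,F(X,Y,z)\big),$$

where $\Phi(X,Y)$ is a symmetric substitute for the product $XY$. The map $\Phi$ comes with an open set $\mathcal V\subseteq\mathcal S^n$ of weights. Put $\mathcal U=\Phi^{-1}(\mathcal V)$ and $\mathcal F_{++}=F(\mathcal S^n_{++}\times\mathcal S^n_{++}\times\mathbb R^m)$. Under hypotheses recalled in §2, which include monotonicity of the level sets of $F$, they prove:

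**(P1)** the preimage under $H$ of each compact subset of $\operatorname{cl}\mathcal V\times\mathcal F_{++}$ is compact;

**(P2)** $H$ is a homeomorphism from $\mathcal U\times\mathbb R^m$ onto $\mathcal V\times\mathcal F_{++}$;

**(P3)** $H(\operatorname{cl}\mathcal U\times\mathbb R^m)$ contains $\operatorname{cl}\mathcal V\times\mathcal F_{++}$.

A solution of $H=(A,0)$ with $A\in\mathcal V$ is a *weighted center*. When $\mathcal V$ is a cone and $0\in\mathcal F_{++}$, each ray of weights gives a weighted path whose accumulation points solve (1). Thus $\mathcal U$ is the region in which weighted paths can lie.

This paper asks how far the monotonicity hypothesis can be weakened, given the freedom to choose $\Phi$. For linear complementarity problems in $\mathbb R^n$, it can be weakened at no cost. Kojima, Megiddo, Noma and Yoshise (1991) show that the weighted paths of a strictly feasible $P_*(\kappa)$ problem fill its whole strictly feasible set, whatever the value of $\kappa$.

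For matrices the answer is different. For all sufficiently large $\kappa$, uniqueness of weighted centers on affine $P_*(\kappa)$ problems confines $\mathcal U$ to a neighborhood of the central path of width $O(\kappa^{-1/2})$. This holds for every $\Phi$, with no homogeneity or invariance assumed. Conversely, for $\Phi(X,Y)=X^{1/2}YX^{1/2}$, properties (P1)–(P3) hold for nonlinear $P_*(\kappa)$ problems on a full neighborhood whose width is of this order. So the central path survives for every $\kappa$, but no pair $(\Phi,\mathcal V)$ serves all values of $\kappa$.

Among later works on monotone problems, Yoshise (2006) carries the Monteiro–Pang theory to symmetric cones, and Chua (2006) constructs unique weighted centers that fill the interior of a semidefinite program. Without monotonicity, Chi, Gowda and Tao (2019) and Gowda (2019) prove existence theorems for the map $(XY+YX)/2$ and its Jordan-algebraic analogue. The uniqueness theorem of the former paper is stated in $\mathbb R^n$. The Cartesian $P_*(\kappa)$ property of Luo and Xiu (2009) relaxes monotonicity between blocks, and reduces to monotonicity on a single block. We know of no earlier bound that applies to all maps $\Phi$.

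Our proof is elementary. It was suggested by the displacement theorem of Teichmüller (1944), by which a quasiconformal self-map of the disk that fixes the boundary moves points a bounded hyperbolic distance. The angle condition behind Lemma 2(a) below is the one that defines the $\delta$-monotone maps studied by Kovalev (2007).

Section 2 gives the assumptions and results. Section 3 proves the results about general maps, and §4 treats particular maps.

Throughout, $n\ge2$ and $X\bullet Y=\operatorname{tr}XY$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. We set $\mathcal C(0)=\{(X,Y)\in\mathcal S^n_+\times\mathcal S^n_+:XY=0\}$ and

$$\mathcal V(\gamma)=\{A\in\mathcal S^n_{++}:\|A-\nu I\|<\gamma\nu\ \text{for some }\nu>0\},$$

$$\mathcal N(\gamma)=\Big\{(X,Y)\in\mathcal S^n_{++}\times\mathcal S^n_{++}:\frac{\lambda_{\max}(XY)-\lambda_{\min}(XY)}{\lambda_{\max}(XY)+\lambda_{\min}(XY)}<\gamma\Big\}.$$

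A *scaling* is a transformation $(X,Y)\mapsto(PXP^T,P^{-T}YP^{-1})$ with $P$ nonsingular. It preserves the eigenvalues of $XY$. Every positive definite pair can be scaled to $(I,D)$, and also to $(D^{1/2},D^{1/2})$, where the diagonal matrix $D$ lists these eigenvalues in any chosen order.

## 2. Assumptions and main results

We first define the problem class, then the conditions on $(\Phi,\mathcal V)$, and then state the results.

### 2.1. The $P_*(\kappa)$ property

For $\kappa\ge0$, define

$$\rho=\frac{2\kappa}{1+2\kappa},\qquad \delta=\sqrt{1-\rho^2}=\frac{\sqrt{1+4\kappa}}{1+2\kappa}.$$

For $\kappa>0$ we have $(1+\kappa)^{-1/2}\le\delta\le\kappa^{-1/2}$. Given $U,V\in\mathcal S^n$, let $\Lambda(U,V)$ be the sum of the moduli of the eigenvalues of $UV$. By Weyl's inequality this is at most the sum of the singular values, so

$$\Lambda(U,V)\le\|U\|_F\|V\|_F. \tag{2}$$

**Definition 1.** We call $(U,V)$ a *$\kappa$-pair* if $U\bullet V\ge-\rho\,\Lambda(U,V)$. A map $F$ is *equilevel-$P_*(\kappa)$* if $(X-X',Y-Y')$ is a $\kappa$-pair whenever $F(X,Y,z)=F(X',Y',z')$.

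For $\kappa=0$ this is the equilevel-monotonicity of Monteiro and Pang (1998). When the eigenvalues $\lambda_i$ of $UV$ are real, the condition reads

$$(1+4\kappa)\sum_{\lambda_i>0}\lambda_i+\sum_{\lambda_i<0}\lambda_i\ge0. \tag{3}$$

For diagonal matrices, this is the defining inequality of Kojima et al. (1991). Scalings preserve $\kappa$-pairs. A linear map $F(X,Y)$ is equilevel-$P_*(\kappa)$ exactly when its kernel consists of $\kappa$-pairs.

### 2.2. Assumptions and examples of central-path maps

**Assumption 1.** The map $F$ is continuous and equilevel-$P_*(\kappa)$. For positive definite $X$ and $Y$, the map $F(X,Y,\cdot)$ is one-to-one. A sequence $z^j$ is bounded whenever $(X^j,Y^j)$ and $F(X^j,Y^j,z^j)$ are bounded.

The next assumption is that of Monteiro and Zanjácomo (2000).

**Assumption 2.**

(a) $\Phi:\mathcal D\to\mathcal S^n$ is continuous, where $\mathcal C(0)\cup(\mathcal S^n_{++}\times\mathcal S^n_{++})\subseteq\mathcal D\subseteq\mathcal S^n_+\times\mathcal S^n_+$. The set $\mathcal V$ is open and connected and contains a positive multiple of $I$.

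(b) For some continuous strictly increasing $\varphi$ with $\varphi(0)=0$ and all $\mu\ge0$, the equations $XY=\mu I$ and $\Phi(X,Y)=\varphi(\mu)I$ are equivalent on $\mathcal D$.

(c) $X\bullet Y$ is bounded on every set on which $\Phi$ is bounded.

(d) $\mathcal U\subseteq\mathcal S^n_{++}\times\mathcal S^n_{++}$, and $\Phi^{-1}(\operatorname{cl}\mathcal V)$ is closed.

(e) $\Phi$ is differentiable at positive definite pairs. At points of $\mathcal U$, each nonzero $(\Delta X,\Delta Y)$ in the kernel of $\Phi'$ has $\Delta X\bullet\Delta Y<0$.

**Proposition 1** (Monteiro and Zanjácomo 2000, Theorem 1). *Assumption 1 with $\kappa=0$ and Assumption 2 imply* (P1)–(P3).

Apply this to $F(X,Y)=X$. It follows that, for each $A\in\mathcal V$, the fiber $\Phi^{-1}(A)$ is the graph of a continuous map $g_A:\mathcal S^n_{++}\to\mathcal S^n_{++}$. In particular, the open set $\mathcal U$ is nonempty.

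**Definition 2.** Let $(\Phi,\mathcal V)$ satisfy Assumption 2. The pair is *$\kappa$-admissible* if $H$ is one-to-one on $\mathcal U$ for every linear equilevel-$P_*(\kappa)$ map $F:\mathcal S^n\times\mathcal S^n\to\mathcal S^n$. It is *strongly $\kappa$-admissible* if no two distinct points of a fiber $\Phi^{-1}(A)$, $A\in\mathcal V$, differ by a $\kappa$-pair.

The second property implies the first. If the first fails, then some strictly feasible affine $P_*(\kappa)$ problem has two weighted centers with the same weight. Our negative results assume only the weaker property, and our constructions have the stronger one.

We use three of the standard maps:

$$\Phi_1(X,Y)=\tfrac12(XY+YX),\qquad \Phi_2(X,Y)=X^{1/2}YX^{1/2},\qquad \Phi_3(X,Y)=L_X^TYL_X.$$

The first two have domain $\mathcal S^n_+\times\mathcal S^n_+$. The third, in which $L_X$ is the lower Cholesky factor, is defined on positive definite pairs and extended by zero to $\mathcal C(0)$.

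### 2.3. The main results and their consequences

**Theorem 1.** *Let $(\Phi,\mathcal V)$ be $\kappa$-admissible.*

(a) *For $A\in\mathcal V$, let $\bar\lambda_A$ be the supremum of $\lambda_{\max}(XY)$ over $\Phi^{-1}(A)$, which is finite by Assumption 2(c). Every $(X,Y)\in\Phi^{-1}(A)$ satisfies*

$$\lambda_{\max}(XY)^{1/2}-\lambda_{\min}(XY)^{1/2}\le64\,\delta\,\bar\lambda_A^{1/2}.$$

(b) *If $\kappa\ge10^{11}$, then $\mathcal U\subseteq\mathcal N(10^4\delta)$.*

The numerical constants are crude. The next theorem shows that the order $\delta\asymp\kappa^{-1/2}$ is exact in every dimension $n\ge2$.

**Theorem 2.** *Let $\kappa\ge0$.*

(a) *If $F$ satisfies Assumption 1 and $(\Phi,\mathcal V)$ is strongly $\kappa$-admissible, then* (P1)–(P3) *hold.*

(b) *The pairs $(\Phi_i,\mathcal V(\delta/\sqrt2))$, $i=1,2,3$, are strongly $\kappa$-admissible. For $i=2,3$ they have $\mathcal U=\mathcal N(\delta/\sqrt2)$.*

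**Corollary 1.** *No pair is $\kappa$-admissible for all $\kappa$.*

**Proof.** For such a pair, letting $\kappa\to\infty$ in Theorem 1(a) shows that $XY$ is a multiple of $I$ throughout the nonempty open set $\mathcal U$. This is impossible for $n\ge2$. □

When $n=2$, the proof of Corollary 1 uses admissibility only for the problems $Y=GXG^T+Q$ with $G+G^T\succ0$. These complementarity problems are known to have a unique solution for every $Q$; see Gowda, Song and Ravindran (2003).

For the map $\Phi_1$, monotone problems allow all positive definite weights. This is lost under any positive $\kappa$.

**Theorem 3.** *If $\kappa>0$ and $(\Phi_1,\mathcal V)$ is $\kappa$-admissible, then every $A\in\mathcal V$ satisfies*

$$\frac{\lambda_{\max}(A)}{\lambda_{\min}(A)}\le\Big(\frac{1+\delta}{1-\delta}\Big)^2.$$

The largest $\gamma$ for which $(\Phi_1,\mathcal V(\gamma))$ is $\kappa$-admissible therefore lies between $\delta/\sqrt2$ and $2\delta/(1+\delta^2)$.

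One might expect a bound on the eigenvalue ratio, valid for all maps, as soon as $\kappa>0$. There is none.

**Theorem 4.** *Let $n=2$, $\kappa<3/4$ and $X_0,Y_0\in\mathcal S^2_{++}$. There is a strongly $\kappa$-admissible pair for which $\mathcal V$ is a convex cone and $(X_0,Y_0)\in\mathcal U$.*

We do not determine the value of $\kappa$ at which such a bound first appears.

## 3. Proofs of the results for general maps

The proof of Theorem 1 treats one fiber at a time. We begin by reducing it to order two.

**Definition 3.** A *planar fiber* is the graph of a continuous map $g:\mathcal S^2_{++}\to\mathcal S^2_{++}$ such that:

(G1) $X\bullet g(X)$ is bounded;

(G2) $\operatorname{tr}g(X)\to\infty$ whenever $X$ tends to a singular matrix;

(G3) every linear equilevel-$P_*(\kappa)$ map $\mathcal S^2\times\mathcal S^2\to\mathcal S^2$ is one-to-one on the graph.

Scalings and dilations $(X,Y)\mapsto(sX,sY)$, $s>0$, take planar fibers to planar fibers.

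**Lemma 1.** *Let $(\Phi,\mathcal V)$ be $\kappa$-admissible, let $A\in\mathcal V$, and let $P$ be nonsingular. For $Z\in\mathcal S^2_{++}$, let $g(Z)$ be the leading $2\times2$ block of*

$$\tilde g(Z)=P^Tg_A\big(P(Z\oplus I_{n-2})P^T\big)P.$$

*Then the graph of $g$ is a planar fiber, and $\lambda_{\max}(Zg(Z))\le\bar\lambda_A$.*

**Proof.** We have $0\prec\tilde g(Z)\preceq\bar\lambda_A(Z^{-1}\oplus I)$. This gives the eigenvalue bound and (G1). It also bounds the trailing diagonal block of $\tilde g(Z)$.

If (G2) failed, $\tilde g$ would therefore be bounded along a sequence tending to a singular matrix. Then $\Phi^{-1}(A)$ would have an accumulation point with singular $X$. But this fiber is closed and consists of positive definite pairs, by Assumption 2(a),(d).

For (G3), let $F$ be a linear equilevel-$P_*(\kappa)$ map of order two, and denote leading blocks by $[\,\cdot\,]$. Define $\tilde F(X,Y)\in\mathcal S^n$ by replacing the leading block of $X$ with $F([X],[Y])$. If $\tilde F(U,V)=0$, then $U=[U]\oplus0$, so $UV$ has the same nonzero eigenvalues as $[U][V]$. Hence $\tilde F$ is equilevel-$P_*(\kappa)$, and so is $(X,Y)\mapsto\tilde F(P^{-1}XP^{-T},P^TYP)$. The latter map is one-to-one on $\Phi^{-1}(A)$, which gives (G3). □

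Now fix a planar fiber. At each of its points, let $v\ge u>0$ be the square roots of the eigenvalues of $XY$, and put $d=v-u$. Let $\Sigma$ be the set of its points with $\operatorname{tr}X=\operatorname{tr}Y=2$. For $x\in\mathbb C$, write

$$\hat x=\begin{pmatrix}\operatorname{Re}x&\operatorname{Im}x\\ \operatorname{Im}x&-\operatorname{Re}x\end{pmatrix}.$$

Each point of $\Sigma$ has the form $X=I+\hat x$, $Y=I-\hat y$ with $|x|,|y|<1$. We use $(x,y)$ as its coordinates.

The next lemma draws two inequalities from (G3), using two families of test problems.

**Lemma 2.** (a) *If two points of $\Sigma$ have coordinates differing by $(\Delta x,\Delta y)$, then $|\operatorname{Im}(\Delta y\,\overline{\Delta x})|\le4\delta$.*

(b) *Let $(X,Y)$ and $(X',Y')$ lie on a planar fiber. If $K=X'-X\succ0$ and $K\preceq W\preceq(1+4\kappa)K$, then $W\bullet Y'<W\bullet Y$. The same holds with the roles of $X$ and $Y$ exchanged.*

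**Proof.** (a) Let $G$ be $\sqrt t$ times the rotation through an angle $\phi$, where $t>0$ and $\cos2\phi\ge-\rho$. For $U=hI+\hat w$, the matrix $V=GUG^T$ equals $t(hI+\widehat{e^{2i\phi}w})$. Hence

$$U\bullet V=2t\big(h^2+|w|^2\cos2\phi\big)\ge-2t\rho\,\big|h^2-|w|^2\big|=-2\rho\,|\det UV|^{1/2}\ge-\rho\,\Lambda(U,V).$$

So $F(X,Y)=Y-GXG^T$ is equilevel-$P_*(\kappa)$.

We may assume that $\Delta x$ and $\Delta y$ are nonzero, and write $-\Delta y=te^{2i\phi}\Delta x$. Then $\Delta Y=G\,\Delta X\,G^T$, so (G3) forces $\cos2\phi<-\rho$. Thus $|\sin2\phi|\le\delta$. Since $|\Delta x|,|\Delta y|\le2$, part (a) follows.

(b) Put $\Delta Y=Y'-Y$. We first show that $K\bullet\Delta Y<0$. Otherwise $\|K-\Delta Y\|_F\le\|K+\Delta Y\|_F$, so some linear map $\mathcal T$ on $\mathcal S^2$ of norm at most one takes $K+\Delta Y$ to $K-\Delta Y$. The equilevel-monotone map $X-Y-\mathcal T(X+Y)$ would then violate (G3).

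Next consider the three-dimensional subspace

$$\{(tK,V):t\in\mathbb R,\ W\bullet V=0\},$$

which is the kernel of a linear map into $\mathcal S^2$. Its elements are $\kappa$-pairs. To see this, scale so that $K=I$ and $I\preceq W\preceq(1+4\kappa)I$, and split $tV=V_+-V_-$ into its positive and negative parts. Then

$$\operatorname{tr}V_-\le W\bullet V_-=W\bullet V_+\le(1+4\kappa)\operatorname{tr}V_+,$$

which is (3). By (G3), $W\bullet\Delta Y\neq0$ for every $W$ with $K\preceq W\preceq(1+4\kappa)K$. This set is convex and contains $K$, so $W\bullet\Delta Y<0$ throughout. The argument is symmetric in $X$ and $Y$. □

We need some identities in the coordinates $(x,y)$. Put $h_x=(1-|x|^2)^{1/2}$. The trace and determinant of $XY$ give $v^2+u^2=2(1-\operatorname{Re}x\bar y)$ and $uv=h_xh_y$. Therefore

$$(v\mp u)^2=|x-y|^2+(h_x\mp h_y)^2. \tag{4}$$

Let $w=y-x$. Then $2\operatorname{Re}(w\bar x)=h_x^2-h_y^2-|w|^2$, and by (4) its modulus is at most $d(v+u)+d^2=2dv$. Also $1-|x|\le1-\operatorname{Re}x\bar y$. Hence, on $\Sigma$,

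$$|w|\le d,\qquad|\operatorname{Re}(w\bar x)|\le dv,\qquad1-|x|\le v^2. \tag{5}$$

**Lemma 3.** *A positive definite pair of order two with $v\le1$ can be scaled to a pair $(I+\hat x,I-\hat y)$ with $|x-y|=d$.*

**Proof.** Take $y=(1-(u+v)^2/4)^{1/2}+id/2$ and $x=\bar y$. Then $h_x^2=h_y^2=uv$, and (4) shows that this pair has the same $u$ and $v$ as the given one. Both pairs can therefore be scaled to $(I,\operatorname{diag}(v^2,u^2))$. □

The next lemma is the main step. When $v$ is small, (5) says that $x$ is near the unit circle and that the radial part of $w$ is small. Lemma 2(a), applied to the three sides of a triangle, then controls the tangential part.

**Lemma 4.** *Suppose that a planar fiber has $\operatorname{tr}g(I)<2$, and that $v\le\eta\le1/4$ and $d\le\bar d$ on $\Sigma$. Then every point of $\Sigma$ satisfies*

$$|x-y|\le4\delta+4\eta\bar d.$$

**Proof.** Let $(x_0,y_0)$ be the given point. By (5), $x_0\ne0$. Put $\zeta_j=e^{2\pi ij/3}x_0/|x_0|$, with indices modulo 3.

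The continuous function $r\mapsto\operatorname{tr}g(I+r\hat\zeta_j)$ is below 2 at $r=0$, and by (G2) it tends to infinity as $r\uparrow1$. So $\Sigma$ contains points $(x_j,y_j)$, $j=1,2$, with $x_j$ a positive multiple of $\zeta_j$.

Write $w_j=y_j-x_j=(\alpha_j+i\beta_j)\zeta_j$ with $\alpha_j,\beta_j$ real. By (5),

$$|x_j-\zeta_j|\le\eta^2,\qquad|w_j|\le\bar d,\qquad|\alpha_j|\le\tfrac{16}{15}\eta\bar d.$$

Lemma 2(a) gives $\big|\operatorname{Im}\big((w_{j+1}-w_j)\overline{(x_{j+1}-x_j)}\big)\big|\le4\delta$. Replacing each $x_j$ by $\zeta_j$ changes this quantity by at most $4\eta^2\bar d$. Thus the numbers

$$s_j=\operatorname{Im}\big((w_{j+1}-w_j)\overline{(\zeta_{j+1}-\zeta_j)}\big)=\tfrac32(\beta_j+\beta_{j+1})+\tfrac{\sqrt3}2(\alpha_j-\alpha_{j+1})$$

satisfy $|s_j|\le4\delta+4\eta^2\bar d$. Since $s_0-s_1+s_2=3\beta_0+\sqrt3(\alpha_2-\alpha_1)$, we obtain

$$|w_0|\le|\beta_0|+|\alpha_0|\le4\delta+4\eta^2\bar d+\Big(1+\frac2{\sqrt3}\Big)\frac{16}{15}\,\eta\bar d\le4\delta+4\eta\bar d.\qquad\square$$

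Lemmas 3 and 4 suffice for part (a) of Theorem 1. For part (b), we must also show that $v$ cannot be much larger elsewhere on $\Sigma$ than at the point under study.

**Lemma 5.** *Let $\kappa\ge10^{11}$ and $\sigma=1/800$. Suppose that $\Sigma$ contains a point $(X_0,Y_0)$ with $v=\sigma$, and that every point of the planar fiber satisfies*

$$v\le\tfrac{10}9(u+\sigma). \tag{6}$$

*Then $\operatorname{tr}g(I)<2$, and $v\le10\sigma$ on $\Sigma$.*

**Proof.** Put $\mu=64\sigma^2=10^{-4}$, so that $\kappa\mu\ge10^7$. We claim that $u<8\sigma$ at every point $(X,Y)$ of the fiber with $\operatorname{tr}X=2$ and $X\succeq(\mu/2)I$.

The claim implies the lemma. At $X=I$, the claim and (6) give $v<10\sigma$, so $\operatorname{tr}g(I)=u^2+v^2<2$. A point of $\Sigma$ with $u\ge8\sigma$ would have $X\succeq\mu Y^{-1}\succeq(\mu/2)I$, contrary to the claim. So $u<8\sigma$ on $\Sigma$, and (6) gives $v\le10\sigma$ there.

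To prove the claim, suppose that such a point $(X,Y)$ has $u\ge8\sigma$. By (6), $v\le5u/4$. Since $u^2X^{-1}\preceq Y\preceq v^2X^{-1}$, we get

$$Y\succeq\mu X^{-1},\qquad\frac{u^2}2I\preceq Y\preceq\frac{4u^2}\mu I. \tag{7}$$

We have $X_0\preceq\sigma^2Y_0^{-1}$ and $Y_0\preceq\sigma^2X_0^{-1}$, and both $\|X_0\|$ and $\|Y_0\|$ are at least 1. So there are unit vectors $p,q$ with $p^TX_0p\le\sigma^2$ and $q^TY_0q\le\sigma^2$.

Let $X_1=X_0+X/2$ and $Y_1=g(X_1)$, with associated values $u_1,v_1$. Since $X/2\succeq(\mu/4)I$, Lemma 2(b) applies with $K=X/2$ and $W=K+\kappa\mu\,qq^T$. It gives

$$\kappa\mu\,q^TY_1q\le W\bullet Y_1<W\bullet Y_0\le2+\kappa\mu\sigma^2.$$

Hence $\lambda_{\min}(Y_1)\le\frac43\sigma^2$. As $\|X_1\|\le3$, this yields $u_1\le2\sigma$, and then $v_1\le4\sigma$ by (6). Consequently

$$Y_1\preceq\frac\mu4X_1^{-1}\preceq\frac\mu2X^{-1}\preceq\frac12Y.$$

It follows that $K'=Y-Y_1\succeq(u^2/4)I$. The second form of Lemma 2(b), with $W'=K'+\kappa u^2pp^T$, gives $W'\bullet X<W'\bullet X_1$. This is the same as $W'\bullet X<2\,W'\bullet X_0$. Using $K'\preceq Y$ and (7), we find

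$$\kappa u^2\,\frac\mu2\le W'\bullet X<2\,W'\bullet X_0\le\frac{16u^2}\mu+2\kappa u^2\sigma^2.$$

Thus $30\sigma^2<16/(\kappa\mu)\le1.6\cdot10^{-6}$. This is false, because $30\sigma^2>4\cdot10^{-5}$. □

**Proof of Theorem 1.** Fix $A\in\mathcal V$ and $(X,Y)\in\Phi^{-1}(A)$. Choose $P$ so that $X=PP^T$ and $P^TYP$ is diagonal, with first two entries $\lambda_{\max}(XY)$ and $\lambda_{\min}(XY)$. The planar fiber of Lemma 1 has $v^2\le\bar\lambda_A$ everywhere. At its point $(I,g(I))$ it has $v^2=\lambda_{\max}(XY)$ and $u^2=\lambda_{\min}(XY)$. It therefore suffices to bound $d$ on planar fibers.

(a) Let $\bar v$ and $\bar d$ be the suprema of $v$ and $d$ over the planar fiber. We show that $\bar d\le64\delta\bar v$. After a dilation we may assume $\bar v=1/8$.

Given any point, scale the fiber as in Lemma 3. This changes neither $\bar v$ nor $\bar d$, and the scaled fiber has $\operatorname{tr}g(I)\le2\bar v^2<2$. Lemma 4 with $\eta=1/8$ gives $d\le4\delta+\bar d/2$ at the given point. Taking the supremum, we get $\bar d\le8\delta=64\delta\bar v$.

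(b) Let $\varepsilon=6400\delta$, so that $\varepsilon\le1/10$. By (G1), the supremum $\psi$ of $d-\varepsilon v$ over the fiber is finite. Suppose that $\psi>0$, and choose a point $(X_0,Y_0)$ with $d-\varepsilon v\ge\frac9{10}\psi$. A dilation multiplies $u,v,d$ and $\psi$ by a common factor, so we may assume that $v=\sigma$ at this point. We then scale the fiber as in Lemma 3.

At the chosen point, $\frac9{10}\psi\le(1-\varepsilon)\sigma$. At every point, $(1-\varepsilon)v\le u+\psi$. These two inequalities imply (6). By Lemma 5, we may apply Lemma 4 with $\eta=10\sigma$ and $\bar d=\psi+10\varepsilon\sigma$. At $(X_0,Y_0)$ this gives

$$\tfrac9{10}\psi+\varepsilon\sigma\le4\delta+40\sigma(\psi+10\varepsilon\sigma)=4\delta+\tfrac1{20}\psi+\tfrac12\varepsilon\sigma.$$

Since $\varepsilon\sigma/2=4\delta$, this contradicts $\psi>0$.

Hence $u\ge(1-\varepsilon)v$ on the whole fiber, and

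$$\frac{v^2-u^2}{v^2+u^2}\le\frac{\varepsilon}{1-\varepsilon}<10^4\delta.\qquad\square$$

For Theorem 2(a) we follow the topological scheme of Monteiro and Pang (1998) and Monteiro and Zanjácomo (2000). Monotonicity is replaced by inequality (8) below, a matrix version of the boundedness estimate of Kojima et al. (1991).

**Proof of Theorem 2(a).** Fix positive definite $\tilde X$ and $\tilde Y$. A pair $(E,-E)$ is a $\kappa$-pair only if $E=0$. Hence the map $(E,z)\mapsto F(\tilde X+E,\tilde Y-E,z)$, defined for small $E$, is one-to-one. By invariance of domain, $F$ is an open map on $\mathcal S^n_{++}\times\mathcal S^n_{++}\times\mathbb R^m$.

Next suppose that $F(X,Y,z)=F(\tilde X,\tilde Y,\tilde z)$ with $X,Y\succeq0$. Put

$$a=X\bullet Y+\tilde X\bullet\tilde Y,\qquad b=X\bullet\tilde Y+\tilde X\bullet Y.$$

Apply to both pairs a scaling that makes $X+\tilde X$ and $Y+\tilde Y$ equal to the same matrix $V$. Since $X\bullet\tilde X\ge0$, we have $\|X-\tilde X\|_F\le\|V\|_F$, and likewise for $Y$. By (2),

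$$\Lambda(X-\tilde X,Y-\tilde Y)\le\|V\|_F^2=a+b.$$

So $a-b\ge-\rho(a+b)$, that is,

$$X\bullet\tilde Y+\tilde X\bullet Y\le(1+4\kappa)\,(X\bullet Y+\tilde X\bullet\tilde Y). \tag{8}$$

Let $\mathcal K\subseteq\operatorname{cl}\mathcal V\times\mathcal F_{++}$ be compact. By Assumption 2(d), $H^{-1}(\mathcal K)$ is closed. Take a sequence $(X^j,Y^j,z^j)$ in it, and pass to a subsequence whose $F$-values converge in $\mathcal F_{++}$. By openness, for large $j$ these values are also attained in a fixed compact subset of $\mathcal S^n_{++}\times\mathcal S^n_{++}\times\mathbb R^m$. Then (8) and Assumption 2(c) bound $(X^j,Y^j)$, and Assumption 1 bounds $z^j$. This proves (P1).

Strong $\kappa$-admissibility and Assumption 1 make $H$ one-to-one on $\mathcal U\times\mathbb R^m$. By invariance of domain, $H$ maps this set homeomorphically onto a nonempty open subset of $\mathcal V\times\mathcal F_{++}$. By (P1), that subset is relatively closed. Since $\mathcal V\times\mathcal F_{++}$ is connected, (P2) follows.

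For (P3), let $(A,B)\in\operatorname{cl}\mathcal V\times\mathcal F_{++}$ and take $A^j\to A$ with $A^j\in\mathcal V$. By (P1), the solutions of $H=(A^j,B)$ have an accumulation point. It lies in $\operatorname{cl}\mathcal U\times\mathbb R^m$ and solves $H=(A,B)$. □

## 4. Verification for particular central-path maps

This section proves Theorems 2(b), 3 and 4. We start with a lemma that passes from derivatives to differences.

**Lemma 6.** *Let $g:\mathcal S^n_{++}\to\mathcal S^n$ be continuously differentiable, let $\nu:\mathcal S^n_{++}\to(0,\infty)$ be continuous, and let $0\le s<\delta$. Suppose that each $X\in\mathcal S^n_{++}$ has a factorization $X=LL^T$, with $L$ square, such that*

$$\big\|L^T\,[g'(X)(LEL^T)]\,L+\nu(X)E\big\|_F\le s\,\nu(X)\|E\|_F\qquad\text{for all }E\in\mathcal S^n. \tag{9}$$

*Then no two distinct points of the graph of $g$ differ by a $\kappa$-pair.*

**Proof.** Two factors of $X$ differ by an orthogonal matrix, so (9) holds for all of them. It is therefore invariant under scalings, and we may assume that the two points have diagonal first components $X$ and $X+\Delta X$.

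Write $X_t=X+t\Delta X=\operatorname{diag}(x_i(t))$ and $c_{ij}(t)=\nu(X_t)/(x_i(t)x_j(t))$. Condition (9) with $L=X_t^{1/2}$ says that

$$g'(X_t)\Delta X=-\operatorname{diag}\big(c_{ii}(t)\Delta X_{ii}\big)+R(t),\qquad\sum_{i,j}\frac{R_{ij}(t)^2}{c_{ij}(t)}\le s^2\sum_ic_{ii}(t)\,\Delta X_{ii}^2.$$

Let $\bar c_{ij}$ and $\bar R$ be the integrals over $[0,1]$. The Cauchy–Schwarz inequality gives

$$\bar R_{ij}^2\le\bar c_{ij}\int_0^1\frac{R_{ij}(t)^2}{c_{ij}(t)}\,dt,\qquad\bar c_{ij}\le(\bar c_{ii}\bar c_{jj})^{1/2}.$$

Let $\Delta Y=g(X+\Delta X)-g(X)$. Put $D=\operatorname{diag}(\bar c_{ii}^{1/4})$, $U=D\,\Delta X\,D$ and $V=D^{-1}\Delta Y\,D^{-1}$. Then $U+V=D^{-1}\bar RD^{-1}$, and the estimates above give $\|U+V\|_F\le s\|U\|_F$. In particular $V\neq0$. Expanding the square and using (2),

$$-U\bullet V\ge\tfrac12\big((1-s^2)\|U\|_F^2+\|V\|_F^2\big)\ge\sqrt{1-s^2}\,\|U\|_F\|V\|_F>\rho\,\Lambda(U,V).$$

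So $(U,V)$ is not a $\kappa$-pair, and neither is $(\Delta X,\Delta Y)$. □

Two observations help in checking Assumption 2.

First, each map below is smooth at positive definite pairs and has an invertible partial derivative in $Y$. The kernel of $\Phi'$ is therefore the graph of $g_A'(X)$, and (9) implies condition (e).

Second, suppose that $\lambda_{\max}(XY)/\lambda_{\min}(XY)$ is bounded over the positive definite pairs in $\Phi^{-1}(\operatorname{cl}\mathcal V)$. A limit of such pairs is either positive definite or has $X\bullet Y=0$. So if $\Phi$ is continuous with domain $\mathcal C(0)\cup(\mathcal S^n_{++}\times\mathcal S^n_{++})$, then $\Phi^{-1}(\operatorname{cl}\mathcal V)$ is closed.

**Proof of Theorem 2(b).** The set $\mathcal V(\delta/\sqrt2)$ is an open convex cone containing $I$. The remaining parts of conditions (a)–(c) concern only the maps, and are verified in §4 of Monteiro and Zanjácomo (2000). A positive definite value of $\Phi_i$ forces $X,Y\succ0$. The closedness in (d) holds for $\Phi_1$ and $\Phi_2$ because their domain is closed, and for $\Phi_3$ by the second observation. The description of $\mathcal U$ holds because $\Phi_2(X,Y)$ and $\Phi_3(X,Y)$ are similar to $XY$.

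It remains to prove (9). Let $\|A-\nu I\|<\delta\nu/\sqrt2$, and put $s=\sqrt2\,\|A-\nu I\|/\nu<\delta$.

*The maps $\Phi_2$ and $\Phi_3$.* We use the estimate of Monteiro and Tsuchiya (1999); see also Lemma 7 of Monteiro and Zanjácomo (2000). Here $g_A(X)=L^{-T}AL^{-1}$, with $L=X^{1/2}$ or $L=L_X$. Let $\dot L$ be the derivative of $L$ in the direction $LEL^T$, and put $T=L^{-1}\dot L$. Then

$$E=T+T^T,\qquad L^T[g_A'(X)(LEL^T)]L=-(T^TA+AT). \tag{10}$$

The matrix $T$ is either triangular or the product of a positive definite and a symmetric matrix. Its eigenvalues are thus real, so $\|E\|_F^2=2\|T\|_F^2+2\operatorname{tr}T^2\ge2\|T\|_F^2$. The left side of (9) is at most $2\|A-\nu I\|\,\|T\|_F\le s\nu\|E\|_F$.

*The map $\Phi_1$.* Write $X=Q\operatorname{diag}(x_i)Q^T$ with $Q$ orthogonal, and take $L=Q\operatorname{diag}(x_i)^{1/2}$. Put $Y=g_A(X)$ and $Z=L^TYL$. Differentiating $XY+YX=2A$ gives

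$$\big(L^T[g_A'(X)(LEL^T)]L\big)_{ij}=-\frac{x_j(ZE)_{ij}+x_i(ZE)_{ji}}{x_i+x_j}. \tag{11}$$

The eigenvalues of $Z$ are those of $XY$, whose symmetric part is $A$. They lie between the extreme eigenvalues of $A$, so $\|Z-\nu I\|\le\|A-\nu I\|$.

Let $M=(Z-\nu I)E$. By (11), the $(i,j)$ entry of the matrix in (9) is a convex combination of $-M_{ij}$ and $-M_{ji}$. Its square is at most $M_{ij}^2+M_{ji}^2$. The left side of (9) is therefore at most $\sqrt2\|M\|_F\le s\nu\|E\|_F$. □

**Proof of Theorem 3.** We have $A=g_A(I)\succ0$. Write $A=Q\operatorname{diag}(a_i)Q^T$ with $Q$ orthogonal, $a_1=\lambda_{\max}(A)$ and $a_2=\lambda_{\min}(A)$. Apply Lemma 1 with $P=Q\operatorname{diag}(x_i)^{1/2}$, where the $x_i>0$ are arbitrary. By (11),

$$g'(I)E=-\begin{pmatrix}a_1E_{11}&cE_{12}\\cE_{12}&a_2E_{22}\end{pmatrix},\qquad c=\frac{a_1x_2+a_2x_1}{x_1+x_2}.$$

Let $k=1+4\kappa$, $r=(\sqrt k-1)/(\sqrt k+1)$ and $D=\operatorname{diag}(a_1^{-1/4},a_2^{-1/4})$. Define

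$$K=D\begin{pmatrix}1&r\\r&1\end{pmatrix}D,\qquad W=\sqrt k\,D\begin{pmatrix}1&-r\\-r&1\end{pmatrix}D.$$

The eigenvalues of $K^{-1}W$ are $1$ and $k$. Apply Lemma 2(b) to the points over $I$ and $I+tK$, and let $t\downarrow0$. This gives

$$0\ge W\bullet g'(I)K=2\sqrt k\,\Big(\frac{r^2c}{\sqrt{a_1a_2}}-1\Big).$$

As $x_2/x_1\to\infty$ we have $c\to a_1$, so $a_1/a_2\le r^{-4}$. Finally, $r^{-2}=(1+\delta)/(1-\delta)$ because $\delta=2\sqrt k/(k+1)$. □

For the last result we modify $\Phi_3$ so that $L_X^TYL_X$ varies with $X_{11}$ along each fiber.

**Proof of Theorem 4.** Composing $\Phi$ with a scaling preserves Assumption 2 and strong $\kappa$-admissibility. So we may assume that $X_0=I$ and $Y_0=\mu_0\operatorname{diag}(1+q_0,1)$ with $q_0\ge0$.

*Construction.* Use the coordinates

$$M=\mu\begin{pmatrix}1+q&b\\b&1\end{pmatrix}$$

on $\mathcal S^2_{++}$. Put $\bar q=q_0+1$, and let $\varepsilon>0$ be small. Choose smooth functions $\theta(t)$ and $\chi(q,b)$, with values in $[0,1]$, such that:

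- $\theta=0$ for $t\le0$ and $\theta=1$ for $t\ge1$;
- $\chi=1$ on $[2\varepsilon,3\bar q]\times[-\varepsilon,\varepsilon]$ and $\chi=0$ outside $[\varepsilon,4\bar q]\times[-2\varepsilon,2\varepsilon]$.

The system

$$\dot\mu=\chi\theta\mu,\qquad\dot q=\chi\,\big((1-\theta)q-\theta\big),\qquad\dot b=0$$

has solutions for all $t\in\mathbb R$. Let $\Theta_t$ be the diffeomorphism $M(0)\mapsto M(t)$ of $\mathcal S^2_{++}$. For positive definite pairs define

$$\Phi(X,Y)=\Theta_{\log X_{11}}^{-1}\big(L_X^TYL_X\big),$$

and let $\Phi=0$ on $\mathcal C(0)$. Take

$$\mathcal V=\{M:\mu>0,\ -\varepsilon<q<\bar q,\ |b|<\varepsilon\}.$$

This is an open convex cone containing $I$ and $Y_0=\Phi(I,Y_0)$.

*Conditions (a)–(d).* Along a nonconstant trajectory, $(q,b)$ stays in the support of $\chi$. The value $\mu$ is constant for $t\le0$ and changes by a factor at most $e$ on $[0,1]$. For $t\ge1$, $\mu e^q$ is constant. Hence $\operatorname{tr}\Phi(X,Y)$ lies between two fixed positive multiples of $X\bullet Y$. This gives (c) and continuity at $\mathcal C(0)$, and thus (a). Positive multiples of $I$ are rest points, which gives (b).

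On a nonconstant trajectory, $q$ is nondecreasing for $t\le0$, satisfies $\dot q\le q$ on $[0,1]$, and is nonincreasing for $t\ge1$. So every trajectory with $M(0)\in\operatorname{cl}\mathcal V\setminus\{0\}$ satisfies

$$-\varepsilon\le q<3\bar q,\qquad|b|\le\varepsilon,\qquad\text{and hence}\qquad|(1-\chi)q|\le2\varepsilon. \tag{12}$$

Condition (d) now follows from $0\notin\mathcal V$ and the second observation after Lemma 6.

*Condition (9).* For $A\in\mathcal V$ we have $g_A(X)=L^{-T}M(t)L^{-1}$, where $L=L_X$, $t=\log X_{11}$ and $M(t)=\Theta_tA$. The derivative of $t$ in the direction $LEL^T$ is $E_{11}$. Let $T$ be the lower triangular matrix with $T+T^T=E$. As in (10),

$$-L^T[g_A'(X)(LEL^T)]L=T^TM+MT-E_{11}\dot M,\qquad\dot M=\chi\mu\begin{pmatrix}q&\theta b\\ \theta b&\theta\end{pmatrix}.$$

The terms containing $q$ add up to $\mu(1-\chi)qE_{11}\operatorname{diag}(1,0)$. By (12), the whole expression therefore equals

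$$\mu\big(E-\chi\theta E_{11}\operatorname{diag}(0,1)\big)+O(\varepsilon\mu\|E\|_F),$$

with an absolute implied constant.

Take $\nu(X)=\frac53\mu$. For $0\le a\le1$,

$$\tfrac{16}9\|E\|_F^2-\big\|\tfrac23E+aE_{11}\operatorname{diag}(0,1)\big\|_F^2\ge\tfrac13\big(|E_{11}|-2|E_{22}|\big)^2\ge0.$$

So (9) holds with $s=\frac45+O(\varepsilon)$. Since $\kappa<3/4$ is equivalent to $\delta>4/5$, we have $s<\delta$ for small $\varepsilon$. This gives condition (e), and Lemma 6 gives strong $\kappa$-admissibility. □
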